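# How much of multi-layer categorical data survives in the sum of Gram matrices?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods for the multi-layer latent class model replace $L$ response matrices, each with $N$ subjects and $J$ items, by the debiased sum of their Gram matrices. We determine, to first order, how much information about the individual responses this step discards. The answer is an explicit maximum over sets of latent classes, and it gives a sharp threshold for the number of layers. If the responses of every class have average entropy $\bar h$, a vanishing fraction of the information is lost below $JL=N\log N/(4\bar h)$, and a positive fraction is lost above it. Away from the transition points, each latent class is either exposed or hidden. All responses of the exposed classes can be reconstructed exactly from the aggregate and the responses of $o(N)$ subjects. A typical response of a hidden class is asymptotically independent of the same information. The main tool is an entropy inequality for integer random matrices with dependent entries, which we derive from the polynomial Freiman–Ruzsa theorem.

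## 1. Introduction

Questionnaires and tests are often given to the same people several times. The outcome is a sequence of $N\times J$ response matrices $R_1,\dots,R_L$ with entries in $\{0,\dots,M\}$. Qing (2024) introduced the multi-layer latent class model (multi-layer LCM) for such data. Building on Lei and Lin (2023), that work recommends clustering the subjects through the debiased sum of Gram matrices $\tilde S_{\rm sum}$, which is $\sum_lR_lR_l'$ with its diagonal set to zero.

In this paper, we ask how much of the original data is still contained in $\tilde S_{\rm sum}$. Its entries are totals over all items and layers, so one might regard it as a summary that can be shared without disclosing any answer. Once $JL>N$, its column space typically carries no information. However, its entries are integers with fluctuations of order $\sqrt{JL}$, so they have room for about $\frac14N^2\log(JL)$ nats. The question is whether this room is actually used.

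The problem is related to the factorization of discrete Gram matrices $XX'$, where $X$ is $N\times n$. Kueng and Tropp (2021) treat binary factors with $n=O(\sqrt N)$. The theorem of Odlyzko (1988) identifies random sign factors from their column space for $n$ up to $(1-o(1))N$. Chen et al. (2022) give an efficient algorithm for sparse Boolean factors. All three require $X$ to have full column rank. Barbier et al. (2024) predict a phase transition in a noisy model with $n$ proportional to $N$.

The closest sharp results are those of Bresler et al. (2024, 2025), who find all-or-nothing thresholds when each column of $X$ has a fixed number of ones. The scale $N\log N$ also appears in the coin-weighing problem of Erdős and Rényi (1963), but there one factor of each inner product is known. To our knowledge, neither the entropy of a dense Gram matrix at this scale nor the sharp threshold has been determined, even for fair coin flips. Our contributions are as follows.

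- **Entropy formula.** We compute the conditional entropy of the responses given $\tilde S_{\rm sum}$ throughout the critical range $JL\asymp N\log N$. Responses may be polytomous, and parameters may vary across classes, items and layers.
- **Exposed and hidden classes.** The maximizer in the formula identifies the classes whose responses are hidden. For the other classes, we give an exact reconstruction procedure that uses $o(N)$ known subjects.
- **Sharp thresholds.** We obtain the critical number of layers, including its constant. Classes with sufficiently different entropies become hidden at different thresholds.

*Notation:* We write $[m]=\{1,\dots,m\}$ and $u_+=\max(u,0)$. A prime denotes transposition, and $X_I$ consists of the rows of $X$ indexed by $I$. Entropy and mutual information are $\mathbb H$ and $\mathbb I$, with natural logarithms. For discrete variables, $\mathbb P(Y\mid E)$ is the conditional mass function evaluated at the realized values. Positive constants $c,C$ may change from line to line. Limits are taken as $N\to\infty$, and error terms are uniform once $M$, $K$ and the constants in the assumptions are fixed.

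## 2. Model

Subject $i$ belongs to the latent class $\ell(i)\in[K]$, and class $k$ has $N_k$ members. Layer $l$ has an item parameter matrix $\Theta_l\in[0,M]^{J\times K}$. Under the multi-layer LCM, these parameters are deterministic and the responses are independent, with
$$R_l(i,j)\sim\mathrm{Binomial}\big(M,\Theta_l(j,\ell(i))/M\big).$$

Put $n=JL$ and $X=[R_1,\dots,R_L]$. The rows $x_1,\dots,x_N$ of $X$ are viewed as vectors in $\Omega=\{0,\dots,M\}^n$. The sum of Gram matrices is $S_{\rm sum}=XX'$, and $\tilde S_{\rm sum}$ is its off-diagonal part. Let $P_k$ be the law of a row from class $k$, and let
$$h_k=\sum_{l\in[L]}\sum_{j\in[J]}\mathbb H\big(\mathrm{Binomial}(M,\Theta_l(j,k)/M)\big)$$
be its entropy. Set $\kappa=\frac12\log N$. For $A\subseteq[K]$, write $N_A=\sum_{k\in A}N_k$ and define
$$f(A)=\sum_{k\in A}N_kh_k-\frac14N_A(2N-N_A)\log N. \tag{1}$$

The first term is the entropy of the responses of the classes in $A$. The second allots $\kappa$ nats to each pair of subjects that meets these classes. Note that $f(\emptyset)=0$. Let $A^*$ be a maximizer of $f$, and let $\mathcal N=\{i:\ell(i)\notin A^*\}$.

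**Remark 1.** Permuting the columns of $X$ does not change $S_{\rm sum}$. In general, therefore, some side information is needed to attach responses to items and layers. We use the rows of a vanishing fraction of the subjects, called *anchors*. The entropy formula does not involve anchors.

## 3. Algorithm

Define the typical set of class $k$ by
$$\mathcal T_k=\{y\in\Omega:P_k(y)\ge\exp(-h_k-n^{2/3})\}.$$
The following procedure forms a list of candidates for each subject, screens the lists with a second group of anchors, and then completes the missing rows.

**Algorithm 1: Reconstruction from the debiased sum of Gram matrices**

**Require:** $\tilde S_{\rm sum}$, the model parameters, a number $\theta>0$, and the rows of two disjoint, uniformly random sets $G_1,G_2\subset\mathcal N$ of size $\lceil\theta N\rceil$.

**Ensure:** Estimates $\hat x_i$ for $i\in\mathcal N$, with $\hat x_i=x_i$ for anchors.

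1. Put $\mathcal N_1=\mathcal N\setminus G_2$. For $i\in\mathcal N_1\setminus G_1$, compute the law of $x_i$ given $X_{G_1}$ and $\tilde S_{\rm sum}(\mathcal N_1,\mathcal N_1)$. Let $\mathcal Y_i$ be the set of values with probability at least $e^{-\theta^2n}$.
2. If exactly one $y\in\mathcal Y_i$ satisfies $\langle y,x_g\rangle=\tilde S_{\rm sum}(i,g)$ for all $g\in G_2$, set $\hat x_i=y$. Let $I$ consist of these subjects and the anchors.
3. For $i\in\mathcal N\setminus I$, choose $\hat x_i\in\mathcal T_{\ell(i)}$ with $\langle\hat x_i,\hat x_g\rangle=\tilde S_{\rm sum}(i,g)$ for all $g\in I$. Report failure if there is no such vector.

**Remark 2.** The algorithm uses exhaustive search and knows the parameters. Its purpose is to establish what the aggregate determines. Our negative results allow the same resources.

## 4. Main results

Throughout, $M$ and $K$ are fixed.

**Assumption 1.** There is a constant $a_1>0$ such that $a_1\le\Theta_l(j,k)\le M-a_1$ for all $l,j,k$.

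**Assumption 2.** There is a constant $a_2>0$ such that $a_2N\log N\le JL\le a_2^{-1}N\log N$.

Both assumptions are in force in all statements below. In particular, $h_k\asymp n\asymp N\kappa$. We number the subjects so that $h_{\ell(1)}\le\dots\le h_{\ell(N)}$.

When subject $m+1$ is added, the Gram matrix acquires the vector $X_{[m]}x_{m+1}$. If the earlier rows are conditioned on, this vector has entropy at most $h_{\ell(m+1)}$, which can be well below $m\kappa$. A sharp result must therefore extract entropy from the remaining uncertainty about the earlier rows. Given their Gram matrix, those rows have strongly dependent entries. The next four lemmas handle this dependence.

Let $m\le N$ and $\lambda=1/\log^2N$. For a nonempty set $\mathcal F\subseteq\{0,\dots,M\}^{m\times n}$, let $\Lambda(\mathcal F)\subseteq\mathbb Z^m$ be the lattice generated by the columns of all differences of two members of $\mathcal F$. Consider a random matrix $Y$ with support $\mathcal F$ and lattice $\Lambda=\Lambda(\mathcal F)$. We call $Y$ *spread* if, for every lattice $\Gamma$ with $2\Lambda\subseteq\Gamma\subseteq\Lambda$, each value of $Y\bmod\Gamma$ has probability at most $[\Lambda:\Gamma]^{-\lambda n}$. Reduction is performed column by column.

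**Lemma 1.** *The support of any random $Y\in\{0,\dots,M\}^{m\times n}$ can be partitioned into cells such that $Y$ is spread conditionally on each cell. Apart from cells of total probability at most $1/N$, every cell has probability at least $e^{-o(Nn)}$.*

The second lemma is the central estimate. It assumes no independence among the entries of $Y$.

**Lemma 2.** *Let $Y$ be spread, with a lattice of rank $w$, and let $x\sim P_k$ be independent of $Y$. Then*
$$\mathbb H(Yx\mid x)\ge w\kappa-o(n).$$

Fix $\epsilon>0$. We call $Y\in\{0,\dots,M\}^{m\times n}$ *regular* if its $i$-th row lies in $\mathcal T_{\ell(i)}$ for every $i$, and
$$\#\{y\in\mathcal T_k:Yy\in b+W\}\le\exp\big((h_k-r\kappa)_++3\epsilon n\big) \tag{2}$$
for all $k\in[K]$, all $b\in\mathbb R^m$, and all subspaces $W$ spanned by vectors in $\{-M,\dots,M\}^m$. Here $r=m-\dim W$.

**Lemma 3.** *With probability $1-o(1)$, the matrix $X_{[m]}$ is regular for every $m\le N$.*

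**Lemma 4.** *Let $m<N$, and let $Y$ be supported on regular $m\times n$ matrices with a common Gram matrix. Suppose that each value of $Y$ has probability at most $e^{-4\epsilon Nn}$. If $x\sim P_{\ell(m+1)}$ is independent of $Y$, then*
$$\mathbb H(Yx)\ge m\kappa-3\epsilon n-o(n).$$

Thus, as long as substantial uncertainty remains, the new entries of the Gram matrix carry almost as much information as their range allows. This leads to our main theorem.

**Theorem 1.** *Under the multi-layer LCM,*
$$\mathbb H(R_1,\dots,R_L\mid\tilde S_{\rm sum})=\max_{A\subseteq[K]}f(A)+o(N^2\log N).$$
*The same formula holds with $S_{\rm sum}$ in place of $\tilde S_{\rm sum}$.*

To locate the lost information, we stay away from the points where the maximizer changes.

**Assumption 3.** There is a constant $a_3>0$ such that $f(A^*)\ge f(A)+a_3N^2\log N$ for all $A\ne A^*$.

**Theorem 2.** *Suppose that Assumption 3 also holds.*

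1. *(Exposed classes.) If $\mathcal N\neq\emptyset$ and $\theta\to0$ sufficiently slowly, then with probability $1-o(1)$, Algorithm 1 returns $\hat x_i=x_i$ for every $i\in\mathcal N$.*
2. *(Hidden classes.) For every set $G$ of $o(N)$ subjects,*
$$\frac1{NJL}\sum_{i\notin\mathcal N}\sum_{j\in[J]}\sum_{l\in[L]}\mathbb I\big(R_l(i,j);\,S_{\rm sum},X_{\mathcal N},X_G\big)\to0.$$

These results can be restated in terms of the number of layers.

**Corollary 1.** *Suppose that $N_k/N\to\pi_k>0$, $h_k/(JL)\to\bar h_k$ and $JL/(N\log N)\to\alpha$. With $\pi_A=\sum_{k\in A}\pi_k$, put*
$$\alpha_-=\min_{A\ne\emptyset}\frac{\pi_A(2-\pi_A)}{4\sum_{k\in A}\pi_k\bar h_k},\qquad \alpha_+=\max_{A\ne\emptyset}\frac{\pi_A^2}{4\sum_{k\in A}\pi_k\bar h_k}.$$

- *If $\alpha<\alpha_-$, then $\tilde S_{\rm sum}$ retains a fraction $1-o(1)$ of the entropy of the data. All responses can be reconstructed with probability $1-o(1)$ using $o(N)$ anchors.*
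- *If $\alpha>\alpha_-$, a positive fraction of the entropy is lost. Every procedure using $o(N)$ anchors reconstructs all responses with probability $o(1)$.*
- *If $\alpha>\alpha_+$, every class is hidden.*

When all $\bar h_k$ equal $\bar h$, the two thresholds coincide, and the critical number of layers is
$$L^*=\frac{N\log N}{4\bar hJ}.$$
For two classes of equal size with $\bar h_1\le\bar h_2$, the thresholds differ exactly when $\bar h_2>3\bar h_1$. In the range $3/(8\bar h_2)<\alpha<1/(8\bar h_1)$, the first class is then exposed and the second is hidden.

The case $M=1$, $\Theta_l\equiv\frac12$ is purely combinatorial. For a uniformly random binary $N\times n$ matrix $X$, Theorem 1 gives
$$\mathbb E\log\#\{Y\in\{0,1\}^{N\times n}:YY'=XX'\}=\Big(Nn\log2-\tfrac14N^2\log N\Big)_++o(N^2\log N).$$
The transition occurs at $n=\frac14N\log_2N$.

## 5. Conclusion and future work

We have determined the information lost by summing Gram matrices under the multi-layer LCM. The sum remains essentially lossless until the responses of some set of classes have more entropy than the entries involving those classes can hold. Beyond that point, classes become hidden as whole groups.

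Three questions are left open. First, we have not proved that the anchors can be removed up to the sharp threshold when reconstruction is required only up to column order. Second, we do not know an efficient reconstruction method in this range. Third, our estimates do not cover item parameters that tend to zero with $N$.

## Appendix A. Proofs of theoretical results

### A.1. Auxiliary results

We use three published results.

**(F1)** (Gowers et al., 2025, Theorem 1.8 and Lemma A.2.) For random variables in a finite vector space over $\mathbb F_2$, let
$$d[A;B]=\mathbb H(\tilde A+\tilde B)-\tfrac12\mathbb H(A)-\tfrac12\mathbb H(B),$$
where $\tilde A,\tilde B$ are independent copies of $A,B$. There is a subspace $Q$ whose uniform variable $U_Q$ satisfies $d[A;U_Q]\le11\,d[A;B]$. Moreover, if $A,B$ have any joint law and $\zeta=A+B$, then
$$\mathbb E_\zeta\, d[(A\mid\zeta);(B\mid\zeta)]\le3\mathbb I(A;B)+2\mathbb H(\zeta)-\mathbb H(A)-\mathbb H(B).$$

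Since $\mathbb H(A+U_Q)=\mathbb H(A\bmod Q)+\log|Q|\ge\mathbb H(A)$, the definition of $d$ also gives
$$\mathbb H(A\bmod Q)\le2d[A;U_Q],\qquad\log|Q|\le\mathbb H(A)+2d[A;U_Q]. \tag{3}$$

**(F2)** (Haussler and Long, 1995.) If $\mathcal A\subseteq\Omega$ has more than $\sum_{i\le s}\binom ni\binom{M+1}2^i$ elements, then its projection onto some set of more than $s$ coordinates contains a product of two-element sets.

**(F3)** (Erdős, 1945.) If $v$ has $s\ge1$ nonzero coordinates and $\xi$ is a uniform sign vector, then $\max_b\mathbb P(\langle v,\xi\rangle=b)\le s^{-1/2}$.

We also record three consequences of the assumptions.

First, each response takes each of the values 0 and 1 with probability at least some constant $c_0\in(0,\frac12)$. A row can therefore be generated by *marking* each coordinate independently with probability $2c_0$, putting fair bits on the marked coordinates, and using the residual laws elsewhere. With (F3), this shows that if $v$ has $s\ge1$ nonzero coordinates, then
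$$\mathbb P(\langle v,x_i\rangle=0)\le\min(1-c,\,Cs^{-1/2}). \tag{4}$$

Second, $|\mathcal T_k|\le e^{h_k+n^{2/3}}$, and Hoeffding's inequality gives $P_k(\mathcal T_k)\ge1-e^{-cn^{1/3}}$.

Third, the same inequality gives
$$\mathbb P\big(\text{some entry of }S_{\rm sum}\text{ is farther than }\sqrt n\log n\text{ from its mean}\big)\le e^{-c\log^2n}. \tag{5}$$
Each of these intervals contains $e^{\kappa+O(\log\log N)}$ integers.

### A.2. Proof of Lemma 1

The construction is a lattice version of the density-restoring partition of Göös et al. (2017). Put $D=M\sqrt N$. For $\Lambda=\Lambda(\mathcal F)$, define
$$\mathrm{ht}(\mathcal F)=\log\det\Lambda+(m-\operatorname{rank}\Lambda)\log(2D).$$
Here $\det\Lambda$ is the covolume of $\Lambda$ in its span, with $\det\{0\}=1$. The lattice is generated by integer vectors of length at most $D$. Hence $1\le\det\Lambda\le D^{\operatorname{rank}\Lambda}$, and $0\le\mathrm{ht}(\mathcal F)\le N\log(2D)$.

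Let $2\Lambda\subseteq\Gamma\subseteq\Lambda$, and let $\mathcal F_1\subseteq\mathcal F$ be a nonempty fiber of reduction modulo $\Gamma$. Then $\Lambda_1=\Lambda(\mathcal F_1)\subseteq\Gamma$. Put $e=\operatorname{rank}\Lambda-\operatorname{rank}\Lambda_1$, and adjoin $e$ of the generators of $\Lambda$ to $\Lambda_1$ to obtain a lattice $\Lambda_2$ of finite index in $\Lambda$. Since $\Lambda/\Gamma$ is a vector space over $\mathbb F_2$,
$$D^e\det\Lambda_1\ge\det\Lambda_2\ge[\Lambda:\Lambda_2+\Gamma]\det\Lambda\ge2^{-e}[\Lambda:\Gamma]\det\Lambda.$$
Therefore
$$\mathrm{ht}(\mathcal F_1)\ge\mathrm{ht}(\mathcal F)+\log[\Lambda:\Gamma]. \tag{6}$$

Let $\mathcal R$ be the part of the support not yet assigned to a cell. Choose as the next cell a nonempty $\mathcal F\subseteq\mathcal R$ maximizing
$$\log\mathbb P(Y\in\mathcal F)+\lambda n\,\mathrm{ht}(\mathcal F).$$
Comparison with each $\mathcal F_1$, using (6), shows that $Y$ is spread conditionally on $\mathcal F$. Comparison with $\mathcal R$ gives
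$$\mathbb P(Y\in\mathcal F)\ge\mathbb P(Y\in\mathcal R)\,e^{-\lambda nN\log(2D)}.$$
This is at least $e^{-o(Nn)}$ as long as $\mathbb P(Y\in\mathcal R)\ge1/N$. ∎

### A.3. Proof of Lemma 2

We condition on a few random columns, as in the pinning method of Montanari (2008). Passing between a lattice and its reduction modulo 2 is an idea used by Green et al. (2025). Abbe et al. (2024) use the theorem in (F1) to force entropy growth in a coding problem.

Fix $Y^0$ in the support of $Y$. Let $\psi$ be a uniform permutation of $[n]$ and let $\chi_1,\dots,\chi_n$ be uniform signs, all independent of each other and of $Y$. Define
$$v_j=\chi_j\,(Y-Y^0)(:,\psi(j))\in\Lambda.$$
A bar denotes reduction to $\mathbb V=\Lambda/2\Lambda\cong\mathbb F_2^w$. The triples $(\psi(j),\chi_j,v_j)$ are exchangeable. Let $E_p$ be the list of the first $p$ triples, and put $\bar p=\lfloor Ne^{-\sqrt{\log N}}\rfloor$.

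**Step 1: Short sums have almost full entropy modulo 2.** Set
$$\gamma_0=\lambda,\qquad\gamma_{j+1}=\gamma_j+\frac{\gamma_j(1-\gamma_j)}{223},\qquad e_0=\frac{\bar pN\log(M+1)}n.$$
We claim that, whenever $0\le p\le\bar p-3\cdot2^j$ and $U\subseteq\mathbb V$ is a subspace determined by $E_p$,
$$\mathbb H(\bar v_{p+1}+\dots+\bar v_{p+2^j}\bmod U\mid E_p)\ge\gamma_j\,\mathbb E\log|\mathbb V/U|-2^je_0. \tag{7}$$

For $j=0$, let $\Gamma\subseteq\Lambda$ be the preimage of $U$. Given $E_p$, the index $\psi(p+1)$ is uniform among the unused columns. By subadditivity, the left side of (7) is at least $n^{-1}\mathbb H(Y\bmod\Gamma\mid E_p)$.

If the observed values of the $p$ selected columns have probability $\nu$, conditioning on them multiplies each probability by at most $1/\nu$. Also, $\mathbb E\log(1/\nu)\le pN\log(M+1)$. Since $Y$ is spread,
$$\mathbb H(Y\bmod\Gamma\mid E_p)\ge\lambda n\,\mathbb E\log|\mathbb V/U|-pN\log(M+1).$$
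This proves the case $j=0$.

For the induction step, let $p\le\bar p-3\cdot2^{j+1}$. Let $\sigma_0,\dots,\sigma_3\in\mathbb V/U$ be the sums over the four consecutive blocks of length $2^j$ following index $p$. Put $F_1=E_{p+2^j}$ and $F_3=E_{p+3\cdot2^j}$, and define $\mu,\delta$ by
$$\mu=\mathbb H(\sigma_3\mid F_3),\qquad\mu+\delta=\mathbb H(\sigma_1+\sigma_2\mid E_p).$$
By exchangeability, each $\sigma_a$ has entropy at least $\mu$ given $E_p$ and any information from the other three blocks. In particular, $\delta\ge0$. For $a\ge1$, we also have
$$\mathbb H(\sigma_a\mid F_1)\le\mathbb H(\sigma_a+\sigma_0\mid E_p)=\mu+\delta.$$
With $\zeta=\sigma_1+\sigma_2$, it follows that
$$\mathbb I(\sigma_1;\sigma_2\mid F_1)\le\delta,\qquad2\mathbb H(\zeta\mid F_1)-\mathbb H(\sigma_1\mid F_1)-\mathbb H(\sigma_2\mid F_1)\le2\delta.$$
Apply (F1) and (3) conditionally, and then average. We obtain a subspace $Q\subseteq\mathbb V/U$, determined by $F=(F_1,\zeta)$, such that
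$$\mathbb H(\sigma_1\bmod Q\mid F)\le110\delta,\qquad\mathbb E\log|Q|\le\mu+111\delta.$$

We next transfer the first bound to $\sigma_3$. We have
$$\mathbb H(\sigma_1\mid F,\sigma_3)=\mathbb H(\sigma_1,\sigma_2\mid F_1,\sigma_3)-\mathbb H(\zeta\mid F_1,\sigma_3)\ge\mu-\delta.$$
Reveal $\sigma_1+\sigma_3$ first modulo $Q$ and then completely. As $F_3$ determines $F$, this gives
$$\begin{aligned}\mu+\delta&\ge\mathbb H(\sigma_1+\sigma_3\mid F)\\&\ge\mathbb H(\sigma_3\bmod Q\mid F_3)+\mathbb H(\sigma_1\mid F,\sigma_3,\sigma_1\bmod Q)\\&\ge\mathbb H(\sigma_3\bmod Q\mid F_3)+\mu-111\delta.\end{aligned}$$
Hence $\mathbb H(\sigma_3\bmod Q\mid F_3)\le112\delta$.

Write $\Delta=\mathbb E\log|\mathbb V/U|$. Apply the induction hypothesis given $F_3$, once to $U$ and once to the preimage of $Q$. It yields
$$\mu\ge\gamma_j\Delta-2^je_0,\qquad112\delta\ge\gamma_j(\Delta-\mu-111\delta)-2^je_0.$$
Since $\gamma_j\le1$, we conclude that
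$$\mu+\delta\ge\mu+\frac{\gamma_j(\Delta-\mu)-2^je_0}{223}\ge\gamma_{j+1}\Delta-2^{j+1}e_0.$$
This proves (7).

After $j=O(\log\log N)$ steps, $\gamma_j\ge1-1/\log N$. For this $j$, put $s=2^j=(\log N)^{O(1)}$, and note that $se_0=o(N)$. From now on, write
$$\mathbb H_p(\,\cdot\,)=\mathbb H(\,\cdot\mid\psi,\chi,v_1,\dots,v_p).$$
Revealing the $s$ column indices of a block costs at most $s\log n$. The rest of $(\psi,\chi)$ then gives no further information about its sum modulo 2. Thus (7), with $U=0$, implies
$$\mathbb H_p(\bar v_{p+1}+\dots+\bar v_{p+s})\ge w\log2-o(N)\qquad(p\le\bar p/2). \tag{8}$$
The entropies $\mathbb H_p$ are unchanged if the vectors $v_j$ with $j>p$ are permuted or have their signs changed.

**Step 2: A weighted sum has entropy at least $w\kappa-o(n)$.** Put
$$d=\lceil(\log\log N)^2\rceil,\qquad t=\lfloor Ne^{-2\sqrt{\log N}}\rfloor.$$
Let $p\le\bar p/4$. After index $p$, take $td$ consecutive blocks of length $s$, with sums $\sigma_{b,a}\in\Lambda$ for $b\in[t]$ and $0\le a<d$. They end before index $\bar p/2$. Let $\Phi$ be the $m\times t$ matrix whose $b$-th column is $\sum_a2^a\sigma_{b,a}$.

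Any $\Lambda$-valued variables satisfy $\mathbb H(\sigma+2\tau)\ge\mathbb H(\bar\sigma)+\mathbb H(\tau\mid\sigma)$. Repeated use of this inequality, the chain rule and (8) gives
$$\mathbb H_p(\Phi)\ge td\,(w\log2-o(N)). \tag{9}$$
The entries of $\Phi$ lie in a fixed set of at most $e^\beta$ integers, where $\beta=\log(2Ms2^d)=(1+o(1))d\log2$.

Let $y$ be any random vector with $t$ entries in this set, and let $\xi$ be an independent uniform sign vector. We claim that, uniformly in the law of $y$,
$$\mathbb H(\langle y,\xi\rangle\mid\xi)\ge\kappa\,\frac{\mathbb H(y)}{t\beta}-o(\kappa). \tag{10}$$
Fix $\delta\in(0,1)$. Let $\mathcal E$ be the set of values of probability at most $e^{-2\delta t\beta}$, and put $\nu=\mathbb P(y\in\mathcal E)$. There are at most $e^{2\delta t\beta}$ other values, so $\mathbb H(y)\le\log2+(2\delta+\nu)t\beta$.

Suppose that $\nu\ge\delta$. Two independent copies of $(y\mid y\in\mathcal E)$ differ in fewer than $\delta t$ coordinates with probability at most $2^te^{-\delta t\beta}/\delta$. This is less than $t^{-1/2}$ for large $N$, because $\beta\to\infty$. By (F3), their inner products with $\xi$ agree with probability at most $C_\delta t^{-1/2}$. Shannon entropy dominates collision entropy, so Jensen's inequality gives
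$$\mathbb H(\langle y,\xi\rangle\mid\xi)\ge\nu\big(\tfrac12\log t-\log C_\delta\big)=\nu\kappa-o(\kappa).$$
Whether or not $\nu\ge\delta$, (10) therefore holds with an additional error of at most $3\delta\kappa$. As $\delta$ is arbitrary, (10) follows.

Apply (10) to each row of $\Phi$, conditionally on the preceding rows, and sum. By (9), $\mathbb H_p(\Phi\xi\mid\xi)\ge w\kappa-o(n)$. Sign invariance allows us to replace $\xi$ by the all-ones vector. Consequently,
$$\mathbb H_p\Big(\sum_{a<d}2^a\eta_a\Big)\ge w\kappa-o(n), \tag{11}$$
where the $\eta_a=\sum_b\sigma_{b,a}$ are sums over disjoint sets of $t_1=st$ indices.

**Step 3: The weights can be removed.** Define
$$g(a,p)=\mathbb H_p(v_{p+1}+\dots+v_{p+a}).$$
This function is nonincreasing in $p$, and $0\le g\le N\log(2Mn+1)=O(n)$. Put
$$q=2^d-1,\qquad r_0=q\lceil\log N\rceil,\qquad u=(d+qr_0)t_1,\qquad p_r=(2r_0-r)u.$$
Since $r_0u=te^{O(d)}$, we have $2r_0u\le\bar p/4$ for large $N$. By telescoping, some $0\le r<r_0$ satisfies
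$$g((r+1)t_1,p_{r+1})-g(rt_1,p_r)\le Cn/r_0. \tag{12}$$

Use (11) with $p=p_{r+1}$. Let $z_1,\dots,z_q$ be sums over further disjoint blocks, each of length $rt_1$. All indices in use fit between $p+1$ and $p+u=p_r$.

For arbitrarily dependent variables, the pair $(A+z,z-\eta)$ determines $(A+\eta,A+z)$. This gives the following form of the entropic Ruzsa triangle inequality:
$$\mathbb H_p(A+\eta)\le\mathbb H_p(A+z)+\mathbb H_p(z-\eta)-\mathbb H_p(z\mid A,\eta).$$
Write $\sum_a2^a\eta_a$ as a sum of $q$ terms, with $\eta_a$ repeated $2^a$ times. Replace these terms one at a time by $z_1,\dots,z_q$, taking $A$ to be the sum of the other current terms. At each replacement, $A$ and $\eta$ depend on at most $u$ vectors, none from the block of $z$. Hence
$$\mathbb H_p(z-\eta)=g((r+1)t_1,p_{r+1}),\qquad\mathbb H_p(z\mid A,\eta)\ge g(rt_1,p_r).$$
By (12), the total cost of the replacements is at most $Cqn/r_0=O(N)$. With $a=qrt_1$, we obtain
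$$g(a,p)\ge w\kappa-o(n),\qquad r_0a\le p\le\bar p. \tag{13}$$

**Step 4: Comparison with $Yx$.** Generate $x$ by the marking construction in Section A.1. With probability $1-e^{-cn}$, at least $r_0a$ coordinates are marked. On this event, choose $r_0$ disjoint sets of $a$ marked coordinates uniformly. Obtain $x^{(b)}$ from $x$ by flipping the bits in the $b$-th set. Otherwise, put $x^{(b)}=x$.

Each $x^{(b)}$ has the law of $x$. On the stated event, the differences $x^{(b)}-x$ have uniformly random disjoint supports in $[n]$ and independent uniform signs. Let $\omega$ denote all the randomness in this construction, which is independent of $Y$. Then
$$\begin{aligned}(r_0+1)\mathbb H(Yx\mid x)&\ge\mathbb H\big((Y(x^{(b)}-x))_{b\le r_0}\mid\omega\big)\\&\ge(1-e^{-cn})\sum_{b=1}^{r_0}g(a,(b-1)a)\\&\ge(1-e^{-cn})\,r_0\,g(a,p).\end{aligned}$$
Since $r_0\to\infty$, the lemma follows from (13). ∎

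### A.4. Proof of Lemma 3

We use shattering to select a well-behaved tuple from a large list, in the spirit of Guruswami et al. (2011). Let $t=\lfloor\delta N\rfloor$, where $\delta>0$ will depend on $\epsilon$. Call $(y_0,\dots,y_t)\in\Omega^{t+1}$ *generic* if, for every subject $i$ and all $b_1,\dots,b_t$,
$$\mathbb P\big(\langle x_i,y_a-y_0\rangle=b_a\text{ for all }a\in[t]\big)\le e^{-t\kappa}. \tag{14}$$

We first show that every $\mathcal A\subseteq\Omega$ with $|\mathcal A|>e^{\epsilon n}$ contains a generic tuple. By (F2), its projection onto a set $I$ of at least $c_\epsilon n$ coordinates contains a product of two-element sets. After shrinking $I$ by a factor of at most $M$, we may assume that these pairs have a common difference $g$. Thus, for every $B\in\{0,1\}^{t\times I}$, there is a tuple in $\mathcal A$ with $(y_a-y_0)_I=gB(a,:)$ for all $a\in[t]$.

By Assumption 1, the characteristic function of a response at $2\pi u$ has modulus at most $1-c\sin^2(\pi u)$. Condition on the coordinates of $x_i$ outside $I$. Fourier inversion bounds the probability in (14) by
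$$\int_{[-1/2,1/2]^t}\prod_{j\in I}\big(1-c\sin^2(\pi\langle\vartheta,B(:,j)\rangle)\big)\,d\vartheta.$$
For uniformly random $B$, the columns are independent, and
$$\mathbb E\sin^2(\pi\langle\vartheta,B(:,j)\rangle)\ge\tfrac12\Big(1-\prod_a\cos(\pi\vartheta_a)\Big)\ge c\min(1,\|\vartheta\|^2).$$
The mean of the integral is therefore at most $e^{-c|I|}+(C/|I|)^{t/2}$. By Assumption 2, this is at most $N^{-t/2}=e^{-t\kappa}$ when $\delta$ is small and $N$ is large. Some $B$ therefore gives a generic tuple.

We now prove (2). It follows from the size of $\mathcal T_k$ if $r\kappa\le\epsilon n$. For every other $r$, fix a partition of $\mathcal T_k$ into at most $\exp((h_k-r\kappa)_++2\epsilon n)$ pieces, each of size at most $2e^{r\kappa-\epsilon n}$. If (2) fails for $X_{[m]}$, one piece contains more than $e^{\epsilon n}$ vectors of the offending fiber. That piece contains a generic tuple with
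$$X_{[m]}(y_a-y_0)\in W\quad\text{for all }a\in[t].$$

Fix $W$ and the tuple. On $W$, some $r$ coordinates are linear functions of the other $m-r$. Condition on the rows indexed by the latter coordinates. By (14) and independence of the rows, the displayed event has probability at most $e^{-rt\kappa}$.

There are at most $(2M+1)^{N^2}$ choices of $W$. There are at most $(M+1)^n(2e^{r\kappa-\epsilon n})^t$ tuples that lie within a piece. Summing also over $m$ and $k$, the failure probability is at most
$$NK(2M+1)^{N^2}(M+1)^n2^te^{-\epsilon nt}=o(1),$$
because $nt\asymp N^2\log N$. Finally, all rows lie in their typical sets with probability $1-o(1)$. ∎

### A.5. Proof of Lemma 4

Apply Lemma 1, and condition on a cell $\mathcal F$ of probability at least $e^{-o(Nn)}$. The bound on the probabilities of individual values implies $|\mathcal F|>e^{3\epsilon Nn}$. Let $W$ be the span of $\Lambda(\mathcal F)$ and let $r$ be its codimension. Fix $Y^0\in\mathcal F$, and put $h=h_{\ell(m+1)}$.

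Let $S$ be the common Gram matrix. If $y_i$ is the $i$-th row of a member $Y$ of $\mathcal F$, then
$$Y^0y_i\in Yy_i+W=S(:,i)+W.$$
Suppose that $r\kappa\ge h$. Since $h_{\ell(i)}\le h$ for $i\le m$, regularity of $Y^0$ leaves at most $e^{3\epsilon n}$ choices for each row. This contradicts the size of $\mathcal F$. Hence $r\kappa<h$.

Regularity and the bound on $P_k(\mathcal T_k^c)$ now give
$$\mathbb H(x\mid Y^0x\bmod W)\le h-r\kappa+3\epsilon n+o(n).$$
Thus $\mathbb H(Y^0x\bmod W)\ge r\kappa-3\epsilon n-o(n)$.

On the cell, $Yx\bmod W=Y^0x\bmod W$ is a function of $x$. By Lemma 2,
$$\mathbb H(Yx)\ge\mathbb H(Y^0x\bmod W)+\mathbb H(Yx\mid x)\ge r\kappa+(m-r)\kappa-3\epsilon n-o(n).$$
Conditioning cannot increase entropy, and the exceptional cells have total probability at most $1/N$. Averaging over the cells completes the proof. ∎

### A.6. Proof of Theorem 1

The diagonal of $S_{\rm sum}$ has entropy $O(N\log N)$, so it suffices to treat $S_{\rm sum}$.

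**Lower bound.** Let $T$ be the set of subjects whose classes lie in $A$. Given $X_{T^c}$, only the entries of $S_{\rm sum}$ that meet $T$ are unknown. Up to symmetry, there are $\frac12N_A(2N-N_A)+O(N)$ of them. By (5), each has entropy at most $\kappa+O(\log\log N)$. Hence
$$\mathbb H(X\mid S_{\rm sum})\ge\mathbb H(X\mid S_{\rm sum},X_{T^c})\ge f(A)-o(Nn). \tag{15}$$

**Upper bound.** Fix $\epsilon>0$, and define
$$S_m=X_{[m]}X_{[m]}',\qquad\xi_m=X_{[m]}x_{m+1},$$
$$U_m=-\log\mathbb P(X_{[m]}\mid S_m),\qquad V_m=-\log\mathbb P(\xi_m\mid S_m).$$
Then $U_0=0$ and $\mathbb EU_N=\mathbb H(X\mid S_{\rm sum})$. Since $S_{m+1}$ determines $(S_m,\xi_m)$,
$$U_{m+1}-U_m=-\log\mathbb P(x_{m+1})+\log\mathbb P(S_{m+1}\mid S_m)\le-\log\mathbb P(x_{m+1})-V_m. \tag{16}$$
In particular, each increment is at most $Cn$.

Let $\mathcal B_m$ be the event that $X_{[m]}$ is regular and $U_m>5\epsilon Nn$. We claim that
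$$\mathbb E\big[(m\kappa-V_m)_+\mathbf 1_{\mathcal B_m}\big]\le3\epsilon n+o(n). \tag{17}$$
This is immediate if $\mathbb P(\mathcal B_m)<1/N$. Otherwise, put $\mathbb P^*=\mathbb P(\cdot\mid\mathcal B_m)$ and $V^*=-\log\mathbb P^*(\xi_m\mid S_m)$.

The values of $S_m$ for which $\mathbb P(\mathcal B_m\mid S_m)<N^{-2}$ have total $\mathbb P^*$-probability at most $1/N$. Given any other value, each value of $X_{[m]}$ has $\mathbb P^*$-probability at most $N^2e^{-5\epsilon Nn}$. The row $x_{m+1}$ keeps its law and remains independent. Lemma 4 therefore gives
$$\mathbb E^*V^*\ge m\kappa-3\epsilon n-o(n).$$

For any fixed set $\mathcal D$ and any $u\ge0$,
$$\mathbb P^*\big(\xi_m\in\mathcal D,\ V^*>\log|\mathcal D|+u\big)\le e^{-u}.$$
By (5), $\xi_m$ lies in a fixed box with $e^{m\kappa+o(n)}$ points, except with $\mathbb P^*$-probability $o(1)$. Its whole range has $e^{O(n)}$ points. Applying the last inequality to these two sets gives $\mathbb E^*(V^*-m\kappa)_+=o(n)$. It follows that
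$$\mathbb E^*(m\kappa-V^*)_+\le3\epsilon n+o(n).$$
Finally, $\mathbb E^*e^{V^*-V_m}\le1$, so $\mathbb E^*(V^*-V_m)_+\le1$. This proves (17).

Suppose now that every $X_{[m]}$ is regular. Let $s$ be the last index with $U_s\le5\epsilon Nn$, and put $T=\{i\in[N]:i\ge s+2\}$. The event $\mathcal B_m$ occurs for every $m>s$. Summing (16) gives
$$\begin{aligned}U_N\le{}&5\epsilon Nn+Cn+\sum_{i\in T}\big(h_{\ell(i)}-(i-1)\kappa\big)\\&+\sum_{i=1}^N\big|\log\mathbb P(x_i)+h_{\ell(i)}\big|+\sum_{m<N}(m\kappa-V_m)_+\mathbf 1_{\mathcal B_m}.\end{aligned}$$
Up to $O(n)$, the first sum equals
$$\sum_{i\in T}h_{\ell(i)}-\frac\kappa2|T|(2N-|T|).$$
This expression is convex in the vector of class counts of $T$. Its maximum over $\prod_k[0,N_k]$ is attained at a vertex and equals $\max_Af(A)$.

The second sum has expectation $O(N\sqrt n)$, and the third is controlled by (17). By Lemma 3 and the bound $U_N\le CNn$, the failure of regularity contributes $o(Nn)$. Therefore
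$$\mathbb EU_N\le\max_Af(A)+8\epsilon Nn+o(Nn).$$
Letting $\epsilon\to0$ completes the proof. ∎

### A.7. Proof of Theorem 2

**Exposed classes.** Put $\bar N=|\mathcal N|$. For every nonempty $B\subseteq[K]\setminus A^*$, Assumption 3 gives
$$f(A^*\cup B)-f(A^*)=\sum_{k\in B}N_kh_k-\tfrac14N_B(2\bar N-N_B)\log N\le-a_3N^2\log N. \tag{18}$$
Taking $B=\{k\}$ shows that, for every $k\notin A^*$,
$$N_k\ge cN,\qquad h_k\le\bar N\kappa-a_3N\log N. \tag{19}$$

Up to $O(N^2)$, the middle expression in (18) is the function (1) for the population $\mathcal N$. It remains negative for nonempty $B$ after any $c_1N$ subjects are deleted, if $c_1$ is a sufficiently small constant. By Theorem 1, there is a sequence $\epsilon_N\to0$ such that
$$\mathbb H\big(X_{\mathcal N_1}\mid\tilde S_{\rm sum}(\mathcal N_1,\mathcal N_1)\big)\le\epsilon_NNn$$
for all $\mathcal N_1\subseteq\mathcal N$ with $|\mathcal N\setminus\mathcal N_1|\le c_1N$. Take $\theta\to0$ with $\theta\ge\max(\epsilon_N^{1/5},1/\log N)$.

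Given this submatrix, reveal the rows of $\mathcal N_1=\mathcal N\setminus G_2$ in a uniformly random, known order, starting with $G_1$. The successive conditional entropies, averaged over the order, are nonincreasing and sum to at most $\epsilon_NNn$. The first row after $G_1$ thus has conditional entropy at most $\epsilon_Nn/\theta\le\theta^4n$.

By Markov's inequality, this row is absent from its list with probability at most $\theta^2$. A second application shows that, with probability at least $1-\theta$, at most $\theta N$ subjects have $x_i\notin\mathcal Y_i$.

It remains to exclude false candidates. Fix $i$ and a set $I\not\ni i$ with $|I|\ge\theta N$. Let $\mathcal Y$ be a list of size at most $e^b$ such that $(\mathcal Y,x_i)$ is independent of $X_I$. Split the candidates according to whether they differ from $x_i$ in at most $s_0=\lceil N/\log^3N\rceil$ coordinates. By (4),
$$\begin{aligned}\mathbb P\big(\exists y\in\mathcal Y\setminus\{x_i\}:X_Iy=X_Ix_i\big)&\le((M+1)n)^{s_0}(1-c)^{|I|}+e^b(C/\sqrt{s_0})^{|I|}\\&\le e^{-c|I|}+e^{b-(1-o(1))\kappa|I|}.\end{aligned} \tag{20}$$

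Apply (20) with $I=G_2$ and $\mathcal Y=\mathcal Y_i$, and sum over $i$. Since $\theta^2n=o(\kappa\theta N)$, with high probability no false candidate passes Step 2. That step therefore makes no errors and leaves at most $\theta N$ rows undetermined.

Next apply (20) with $\mathcal Y=\mathcal T_{\ell(i)}$, for all $I\subseteq\mathcal N$ with $|\mathcal N\setminus I|\le\theta N$ and all $i\in\mathcal N\setminus I$. There are $e^{o(N)}$ such choices. By (19), each has failure probability at most $e^{-cN}$. All true rows are typical with probability $1-o(1)$, so Step 3 recovers every remaining row.

**Hidden classes.** Put $T=[N]\setminus\mathcal N$ and $E=(S_{\rm sum},X_{\mathcal N})$. Divide the columns into a constant number of nearly equal blocks. Choose this number so large that deleting one block changes every $f(A)$ by less than $\frac12a_3N^2\log N$. Then $A^*$ remains the maximizer after the deletion.

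Let a superscript denote restriction to a set of columns. For a block $B$, the pair $(S_{\rm sum},X^B)$ determines the Gram matrix of the remaining columns. Theorem 1, applied to those columns, gives
$$\mathbb H(X\mid E,X_T^B)\le f(A^*)-\mathbb H(X_T^B)+o(Nn).$$
By (15), $\mathbb H(X\mid E)\ge f(A^*)-o(Nn)$. Subtracting yields $\mathbb H(X_T^B\mid E)\ge\mathbb H(X_T^B)-o(Nn)$.

The entries of $X_T^B$ are independent, and $\mathbb H(X_G)=o(Nn)$. Hence
$$\sum_{i\in T,\,j\in B}\mathbb I\big(X(i,j);E,X_G\big)\le\mathbb I(X_T^B;E,X_G)=o(Nn).$$
Summing over the blocks proves the claim. ∎

### A.8. Proof of Corollary 1

If $\alpha<\alpha_-$, Assumption 3 holds with $A^*=\emptyset$. If $\alpha>\alpha_+$, it holds with $A^*=[K]$, because
$$f([K])-f([K]\setminus A)=\sum_{k\in A}N_kh_k-\tfrac14N_A^2\log N.$$
Theorems 1 and 2 give the first and third statements.

If $\alpha>\alpha_-$, some $A$ has $f(A)\ge cNn$, so Theorem 1 gives the loss of entropy. Let $T$ be the corresponding set of subjects, and give the procedure $X_{T^c}$ as well. By (5), outside an event of probability $o(1)$, its remaining input, including the anchors, takes at most
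$$\exp\big(\tfrac14N_A(2N-N_A)\log N+o(Nn)\big)$$
values. Also, $\mathbb P(X_T)\le\exp(-\sum_{k\in A}N_kh_k+o(Nn))$ with probability $1-o(1)$. The success probability is therefore at most $o(1)+e^{-f(A)+o(Nn)}=o(1)$. ∎

## References

Abbe, E., Sandon, C., Shashkov, V., & Viazovska, M. (2024). Polynomial Freiman–Ruzsa, Reed–Muller codes and Shannon capacity. arXiv preprint.

Barbier, J., Camilli, F., Ko, J., & Okajima, K. (2024). On the phase diagram of extensive-rank symmetric matrix denoising beyond rotational invariance. arXiv:2411.01974.

Bresler, G., Guo, C., & Polyanskiy, Y. (2024). Thresholds for reconstruction of random hypergraphs from graph projections. *Conference on Learning Theory*, PMLR 247, 632–647.

Bresler, G., Guo, C., Polyanskiy, Y., & Yao, A. (2025). Partial and exact recovery of a random hypergraph from its graph projection. arXiv:2502.14988.

Chen, S., Song, Z., Tao, R., & Zhang, R. (2022). Symmetric sparse Boolean matrix factorization and applications. *Innovations in Theoretical Computer Science*. arXiv:2102.01570.

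Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51, 898–902.

Erdős, P., & Rényi, A. (1963). On two problems of information theory. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, 8, 229–243.

Göös, M., Pitassi, T., & Watson, T. (2017). Query-to-communication lifting for BPP. *Symposium on Foundations of Computer Science*.

Gowers, W. T., Green, B., Manners, F., & Tao, T. (2025). On a conjecture of Marton. *Annals of Mathematics*, 201, 515–549. arXiv:2311.05762.

Green, B., Manners, F., & Tao, T. (2025). Sumsets and entropy revisited. *Random Structures & Algorithms*, 66.

Guruswami, V., Håstad, J., & Kopparty, S. (2011). On the list-decodability of random linear codes. *IEEE Transactions on Information Theory*, 57, 718–725.

Haussler, D., & Long, P. M. (1995). A generalization of Sauer's lemma. *Journal of Combinatorial Theory, Series A*, 71, 219–240.

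Kueng, R., & Tropp, J. A. (2021). Binary component decomposition, Part I: The positive-semidefinite case. *SIAM Journal on Mathematics of Data Science*, 3, 544–572.

Lei, J., & Lin, K. Z. (2023). Bias-adjusted spectral clustering in multi-layer stochastic block models. *Journal of the American Statistical Association*, 118, 2433–2445.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19, 385–403.

Odlyzko, A. M. (1988). On subspaces spanned by random selections of ±1 vectors. *Journal of Combinatorial Theory, Series A*, 47, 124–133.

Qing, H. (2024). Latent class analysis for multi-layer categorical data. arXiv:2408.05535.
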